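# Conditional Predictive Inference for Missing Outcomes Given Arbitrary Feature Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction sets for $m$ outcomes missing at random, calibrated on $n$ complete observations. Lee, Dobriban and Tchetgen Tchetgen showed that their pro-CP procedure has coverage at least $1-\alpha-\varepsilon$ conditional on an $\varepsilon$-discretization of the propensity scores. We strengthen this theorem in two steps. First, we give a deterministic procedure that pools data across bins and has bin-conditional coverage at least $1-\alpha$, for every partition of the feature space. Second, we obtain coverage at least $1-\alpha$ conditional on an arbitrary discrete summary of the features, such as a covariate balance table, together with a high-probability version. This procedure reveals the missingness indicators in random order and weights each unit by its current conditional odds of being missing. For a summary of entropy $b$ and a bounded covariate shift, its realized coverage differs from $1-\alpha$ on average by at most a constant times
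$$\frac1{\sqrt{m\wedge n}}+\frac{b}{(m\wedge n)\log(e+n/m)}.$$
We prove a matching lower bound. The worst-case price of conditioning is thus linear in the information conditioned on.

## 1 Introduction

Suppose that $n$ units are observed in full, while for $m$ further units only the features are recorded. Conformal prediction (Vovk et al., 2005) and its weighted version (Tibshirani et al., 2019) give prediction sets for the missing outcomes with marginal coverage. One would prefer a guarantee for the particular group of units at hand. Conditioning on all their features is not possible with informative sets when the features are continuous (Vovk, 2012; Barber et al., 2021). The question is therefore how much can be conditioned on.

Lee, Dobriban and Tchetgen Tchetgen (2024), henceforth LDT, sort the features into bins on which the propensity odds vary by a factor of at most $1+\varepsilon$. Writing $B_i$ for the bin of unit $i$, their main theorem states that pro-CP satisfies
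$$\mathbb E\Big[\frac1m\sum_{j=1}^m \mathbf 1\{Y_{n+j}\in \widehat C(X_{n+j})\}\ \Big|\ B_{n+1},\dots,B_{n+m}\Big]\ge 1-\alpha-\varepsilon. \tag{1}$$
This result has three limitations.

1. It loses $\varepsilon$ in coverage, which ties the bins to the propensity score.
2. The quantile defining pro-CP has mass at least $m/(n+m)$ at $+\infty$. Splitting the test set reduces this mass, but weakens the pooling across bins.
3. Only bin labels can be conditioned on. To condition on the prevalences of $d$ binary traits in the test set, one needs $2^d$ bins.

The December 2026 revision of LDT formulates the target for a general function of the test features, but its guarantee is still (1). We address all three limitations.

### 1.1 Main contributions

1. **Pooled inference with no discretization error.** For every partition and every $m\ge1$, we attain (1) with $\varepsilon=0$, without splitting the test set (Theorem 1). We also bound the coverage from above. With an estimated propensity score, the loss $\varepsilon+\delta+\varepsilon\delta$ of LDT becomes $\alpha\delta$.

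2. **Coverage conditional on any summary.** Using *sequential propensity scores*, we obtain coverage at least $1-\alpha$ given each value of an arbitrary discrete function of the features, in expectation or with high probability (Theorem 2). LDT identify the high-probability guarantee as a difficulty even for bins.

3. **The optimal price of conditioning.** We determine, up to constants, the worst-case cost of conditioning on a summary of given entropy (Theorems 3 and 4). When $m\asymp n$, one can condition on the prevalences of $d=o(n/\log n)$ traits. Binning can fail as soon as $d-\log_2 n\to\infty$.

### 1.2 Problem setting

Let $A=1$ indicate that the outcome is observed, and assume $Y\perp A\mid X$. The propensity score $p(x)=\mathbb P\{A=1\mid X=x\}\in(0,1)$ is known unless stated otherwise. Let $P$ and $Q$ be the laws of $Z=(X,Y)$ given $A=1$ and $A=0$. Then $dQ/dP$ is proportional to $w(x)=(1-p(x))/p(x)$.

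As in LDT, the calibration units $Z_1,\dots,Z_n$ are i.i.d. from $P$. Independently, the test units $Z_{n+1},\dots,Z_{n+m}$ are i.i.d. from $Q$, and their outcomes are hidden. A score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and a level $\alpha\in(0,1)$ are fixed in advance.

### 1.3 Related work

Besides LDT, the closest work is group-weighted conformal prediction (Bhattacharyya and Barber, 2024; see also Bhattacharyya et al., 2026). It pools groups with a small correction, but requires the likelihood ratio to be constant within groups. Theorem 1 removes this requirement. Weighted conformal prediction within each bin is exact but does not pool (LDT, Appendix A). Rejection sampling, used for batches by Lee, Tchetgen Tchetgen and Dobriban (2024), could also remove $\varepsilon$, but it discards data and can empty small bins.

Jin and Ren (2025) condition on general selection events. They calibrate on those units that can be swapped with the test unit without changing the event. Our second procedure remains informative when no such swap exists. Gibbs et al. (2025) control the coverage of one test point within overlapping groups, which is a different target from conditioning jointly on the composition of a batch. Change-of-measure bounds, as in Russo and Zou (2016), show that $b$ nats of information can move a bounded sample mean by order $\sqrt{b/m}$. For $m\asymp n$, our price is the square of this quantity.

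Several of our tools come from survey sampling and randomization inference: conditional Bernoulli designs (Chen et al., 1994), conditional inclusion probabilities (Tillé, 1998), and conditioning an assignment on covariate totals (Rosenbaum, 1984). Conformal methods based on sampling designs appear in Wieczorek (2023) and GeoUniCP (2026). Weighting by successive conditional probabilities goes back to Raj (1956) and is standard for adaptive experiments (Hadad et al., 2021). Here we use it to undo the dependence created by conditioning.

### 1.4 Notations

Put $N=n+m$, $\nu=m\wedge n$ and $b^\star=\nu\log(e+n/m)$. Logarithms are natural, and $H$ denotes Shannon entropy. We write $e_r$ for the elementary symmetric polynomial of degree $r$, with $e_0=1$. The number of test outcomes missed by their prediction sets is $R$, and $\mathrm{Cov}=1-R/m$ is the realized coverage.

## 2 Main results

### 2.1 Inferential targets

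**Definition 1 (Summary-conditional coverage).** A *summary* is a known function $T=T(X_1,\dots,X_N)$ with countably many values. A procedure is *valid for $T$* if $\mathbb E[\mathrm{Cov}\mid T]\ge1-\alpha$ almost surely, for every distribution with the given propensity score.

The target of LDT is the case $T=(B_{n+j})_{j\le m}$. The requirement applies to every value of $T$ with positive probability, however rare.

To measure efficiency, we compare with an oracle that sees the test outcomes.

**Definition 2 (Loss).** Let $q^\circ$ be the $(m-\lfloor\alpha m\rfloor)$-th smallest test score. The loss of sets $\widehat C_1,\dots,\widehat C_m$ is
$$\mathrm{Loss}=\frac1m\sum_{j=1}^m\Big|\mathbf 1\{Y_{n+j}\in\widehat C_j\}-\mathbf 1\{s(Z_{n+j})\le q^\circ\}\Big|.$$

If the scores are distinct and all sets use one score threshold, then $\mathrm{Loss}=|R-\lfloor\alpha m\rfloor|/m$. This is within $1/m$ of $|\mathrm{Cov}-(1-\alpha)|$. The trivial sets $\mathcal Y$ have loss about $\alpha$.

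Both procedures rest on the following representation. Shuffle the $N$ units uniformly at random, independently of the data, to get $\tilde Z=(\tilde Z_1,\dots,\tilde Z_N)$. Put $S_i=s(\tilde Z_i)$ and $w_i=w(\tilde X_i)$. Let $M$ be the set of positions of the test units, and let $A_i=\mathbf 1\{i\notin M\}$.

**Lemma 1 (Law of the missing set).** For $U\subset[N]$ with $|U|=m$, let $\kappa_t(U)$ be the number of ways to assign the original indices to the shuffled units so that $U$ is the test set and $T=t$. Then
$$\mathbb P\{M=U\mid \tilde Z,\,T=t\}\ \propto\ \kappa_t(U)\prod_{i\in U}w_i. \tag{2}$$

The right side involves only features, so this law is known to the analyst.

### 2.2 Exact inference conditional on bins

Fix any countable partition of $\mathcal X$, and let $T=(B_1,\dots,B_N)$. Let $I_k$ be the set of positions in bin $k$, which holds $n_k$ calibration units and $m_k$ test units. Call the bin *active* if $n_k,m_k\ge1$. For $i$ in an active bin $k$, the odds of $i\in M$ under (2) are
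$$\omega_i=w_i\,\frac{e_{m_k-1}\big((w_l)_{l\in I_k\setminus\{i\}}\big)}{e_{m_k}\big((w_l)_{l\in I_k\setminus\{i\}}\big)}. \tag{3}$$
Set $\omega_i=0$ in the other bins, and let $D_0=\sum_{k:\,n_k=0}m_k$. For the test unit at position $j$, output
$$\Big\{y:\ D_0+\omega_j+\sum_{i\notin M}\omega_i\mathbf 1\{S_i\ge s(\tilde X_j,y)\}>\alpha m\Big\}. \tag{4}$$
These sets do not depend on the shuffle, and the weights can be computed in polynomial time.

**Theorem 1 (Bin-conditional coverage).** For all $n,m\ge1$ and every partition, the sets (4) have the following properties.

(a) $\mathbb E[\mathrm{Cov}\mid B_1,\dots,B_N]\ge1-\alpha$.

(b) If the scores are almost surely distinct and $w$ varies by a factor of at most $1+\varepsilon$ within each bin, then
$$\mathbb E[\mathrm{Cov}\mid B_1,\dots,B_N]\le1-\alpha+\frac{D_0}m+\Big(2+\frac1{4(1-\alpha)}\Big)(1+\varepsilon)\max_{k\text{ active}}\frac{m_k}{m\,n_k}.$$

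(c) Suppose (3) is computed from a fixed positive estimate $\hat w$, and $w/\hat w$ varies by a factor of at most $1+\delta$ within each bin. Then the conditional coverage is at least $1-\alpha-\alpha\delta$.

By the tower property, (a) gives (1) with $\varepsilon=0$. Part (c) applies with $\delta=e^{2\|\log(w/\hat w)\|_\infty}-1$, the error measure of LDT. If $w$ is constant within bins, then $\omega_i=m_k/n_k$ and (4) is a level-corrected form of group-weighted conformal prediction.

To see the effect of pooling, suppose each occupied bin holds one calibration unit and one test unit, with $\varepsilon\le1$ and $\alpha<1/3$. Weighted conformal prediction within bins returns $\mathcal Y$. So does pro-CP, under every splitting of the test set. In contrast, the coverage of (4) lies in $[1-\alpha,\,1-\alpha+5/m]$ when the scores are distinct.

### 2.3 Conditional inference for general summaries

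#### 2.3.1 Naive approach: conditional odds

For a general summary, one might use (4) with $D_0=0$ and the odds of $i\in M$ under (2). This fails. Take continuous real features, a constant propensity score, $m=n\ge1/\alpha$, and a score that is strictly increasing in the feature. Let $T$ indicate that one sample lies entirely to the left of the other. Given $T=1$, all odds equal one. The sets miss either every test outcome or none, and the conditional coverage is $1/2$.

The difficulty is that conditioning can make the indicators $A_i$ strongly dependent.

#### 2.3.2 Sequential propensity scores

We instead reveal the indicators one at a time. Define
$$\mathcal F_i=\sigma(\tilde Z,T,A_1,\dots,A_i),\qquad \pi_i=\mathbb P\{A_i=0\mid\mathcal F_{i-1}\},\qquad \lambda_i=\frac{\pi_i}{1-\pi_i}\in[0,\infty].$$
We call $1-\pi_i$ the *sequential propensity score*. By Lemma 1, it can be computed without any outcomes. Fix a cutoff $L\ge1$ and set
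$$W_i=\begin{cases}\lambda_i,&\lambda_i\le L,\\ 0,&\lambda_i>L,\end{cases}\qquad D=\#\{i\in M:\lambda_i>L\},\qquad V=(1+L)m.$$
The $D$ test units with extreme odds will be charged as misses.

Order the units by score, breaking ties with independent uniform marks, and write $i\succ i'$ if $i$ is higher. Let $u_\ell$ be the $\ell$-th highest test unit, and let $\widehat R_\ell=\sum_{i\notin M}W_i\mathbf 1\{i\succ u_\ell\}$. The key lemma says that this weighted calibration count tracks $\ell$, whatever the summary.

**Lemma 2 (Weighted calibration ranks track test ranks).** Let $\Psi(y)=1$ for $y<7$, and $\Psi(y)=\{(5+\sqrt{\log y})^2+2\}/y^2$ for $y\ge7$. Then $\Psi$ is nonincreasing and $\int_0^\infty\Psi\le14$. For every summary, $\ell\in[m]$ and $y\in\mathbb R$,
$$\mathbb P\{\ell-D-\widehat R_\ell\ge y\sqrt V\mid T\}\le\Psi(y),\qquad \mathbb P\{\widehat R_\ell-\ell\ge y\sqrt V\mid T\}\le\Psi(y).$$

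At a fixed threshold, this would follow from martingale orthogonality. However, $u_\ell$ depends on all of $M$, and need not be concentrated given $T$. The proof uses the first $\lceil\sqrt m\rceil$ test units in the shuffle to locate it.

#### 2.3.3 Summary-conditional coverage control

**Algorithm 1 (Conformal prediction with sequential propensity scores).**

*Input:* the observed data, a summary $T$, a cutoff $L\ge1$ and a margin $\gamma\ge0$.

*Step 1.* Shuffle the units. Compute $\lambda_1,\dots,\lambda_N$ from (2), and then the weights $W_i$ and the count $D$.

*Step 2.* With $\inf\emptyset=+\infty$, set
$$\hat q=\inf\Big\{q\in\mathbb R:\ D+\sum_{i\notin M}W_i\mathbf 1\{S_i>q\}\le\alpha m-\gamma\Big\}.$$

*Return:* $\widehat C_j=\{y:s(X_{n+j},y)\le\hat q\}$ for $j\in[m]$.

**Theorem 2 (Coverage given any summary).** For every summary and every distribution, Algorithm 1 satisfies the following.

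(a) If $\gamma=14\sqrt V$, then $\mathbb E[\mathrm{Cov}\mid T]\ge1-\alpha$.

(b) If $\gamma=\sqrt{2\alpha V\log(N/\eta)}$ with $\eta\in(0,1)$, then $\mathbb P\{\mathrm{Cov}\ge1-\alpha\mid T\}\ge1-\eta$.

Neither margin depends on $T$. A rich summary is paid for through $D$, and the next result bounds this cost.

**Theorem 3 (The price of conditioning).** Suppose $dQ/dP\le\Gamma$ and the scores are almost surely distinct. Take $L=2\Gamma(1+em/n)$. There is a universal constant $C$ such that, whenever $\mathbb P\{T=t\}>0$,
$$\mathbb E[\mathrm{Loss}\mid T=t]\le\frac\gamma m+C\Gamma\Big(\frac1{\sqrt\nu}+\frac{\log(1/\mathbb P\{T=t\})}{b^\star}\Big).$$
In particular, with $\gamma=14\sqrt V$ the procedure is valid for $T$ and, for a universal $C'$,
$$\mathbb E[\mathrm{Loss}]\le C'\Gamma\Big(\frac1{\sqrt\nu}+\frac{H(T)}{b^\star}\Big). \tag{5}$$

Moderate changes in the odds are corrected by the weights. A unit is lost only when its odds become extreme, and each such unit uses up a fixed amount of the information in $T$. This is why (5) is linear in $H(T)$.

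#### 2.3.4 Optimality

The lower bound applies to all procedures, including randomized ones and those that do not threshold the score.

**Theorem 4 (Matching lower bound).** Let $\mathcal X=\mathcal Y=[0,1]$, $s(x,y)=y$ and $p\equiv1/2$. There are $c,\nu_0>0$, depending only on $\alpha$, such that the following holds for all $\nu\ge\nu_0$ and $b\ge0$.

(a) There is a summary $T$, with $H(T)\le b$ under uniform features, such that every procedure valid for $T$ has
$$\mathbb E[\mathrm{Loss}]\ge c\min\Big\{1,\ \frac1{\sqrt\nu}+\frac b{b^\star}\Big\}$$
under some distribution in which $X$ is uniform and $Y$ is continuous and independent of $X$.

(b) The same holds for a summary of the test features alone, with $b^\star$ replaced by $m\log(enm)$.

Thus, for fixed $\Gamma$ and $\alpha$, the rate (5) is optimal over summaries of given entropy, for all relative sizes of $m$ and $n$. For summaries of the test features alone, it is optimal up to constants when $m\le n^{1-\beta}$ for a fixed $\beta>0$, and up to a factor $\log n$ whenever $m\le n$.

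### 2.4 Use case: individual treatment effects given a balance table

Following LDT, use the treated units of a trial to predict $Y(1)$ for the controls. Subtracting the observed $Y(0)$ gives sets for individual treatment effects with the same coverage.

Let $T$ record the number of controls in each of $K$ propensity bins, and the number with each of $d$ binary traits. Then $H(T)\le(K+d)\log(m+1)$. For $m\asymp n$ and bounded shift, Algorithm 1 is valid given the whole table, and its loss is
$$O\big(n^{-1/2}+(K+d)\log n/n\big).$$

A partition whose labels determine this table must separate all $2^d$ trait patterns. Likewise, a swap preserves the table only if the two units share a pattern. If the patterns are uniform among treated units, a control has such a partner with probability at most $n2^{-d}$. Hence pro-CP, group-weighted conformal prediction and swap-based calibration return $\mathcal Y$ for all but a vanishing fraction of controls once $d-\log_2n\to\infty$.

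**Remark.** If $\log w$ is affine in the $d$ traits, the product in (2) is the same for all sets $U$ compatible with the table, as in Rosenbaum (1984). Theorem 2 then holds without knowing or estimating the coefficients.

## 3 Discussion

We removed the discretization error from (1), extended the guarantee to arbitrary summaries, and found the optimal cost of this extension.

Some limitations remain. The constant $14$ is not optimized, and Algorithm 1 is informative only when both samples are large. For bins, Theorem 1 avoids this margin. For a summary made of $d$ counts, dynamic programming evaluates the sequential propensity scores in $O(N(m+1)^{d+1})$ arithmetic operations, but we do not give an efficient algorithm for general summaries. Finally, outside the case in the remark, we do not know how errors in the propensity score affect Algorithm 1.

## References

- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10.
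- Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
- Bhattacharyya, A., Ding, T. and Barber, R. F. (2026). Conformal prediction with macro-coverage guarantees. arXiv:2606.28598.
- Chen, X.-H., Dempster, A. P. and Liu, J. S. (1994). Weighted finite population sampling to maximize entropy. *Biometrika* 81.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.
- GeoUniCP: Geographic conformal prediction whose validity follows the observation design (2026). arXiv:2612.12519.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
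- Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jin, Y. and Ren, Z. (2025). Confidence on the focal: conformal prediction with selection-conditional coverage. *JRSS B* 87.
- Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2024). Conditional predictive inference for missing outcomes. arXiv:2403.04613. Revised December 2026 as *Propensity-sliced conformal prediction for conditional randomized trials and observational studies*.
- Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.
- Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. *JASA* 51.
- Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *JASA* 79.
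- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Tillé, Y. (1998). Estimation in surveys using conditional inclusion probabilities: simple random sampling. *Int. Statist. Rev.* 66.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wieczorek, J. (2023). Design-based conformal prediction. arXiv:2303.01422.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The data have density proportional to $\prod_jw(X_{n+j})$ with respect to the permutation-invariant measure $P^N$. Hence $\tilde Z$ and the shuffling permutation have joint density proportional to $\prod_{i\in M}w_i$ with respect to $P^N$ times the uniform law on permutations. Both $M$ and $T$ are functions of $\tilde X$ and the permutation. Summing over the permutations with $M=U$ and $T=t$ gives (2). The argument is unchanged if each unit carries an independent uniform mark. ∎

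### A.2 Proof of Theorem 1

Condition throughout on $(\tilde Z,T)$, which fixes the $S_i$, the $\omega_i$ and $D_0$. Here $\kappa_t(U)$ is constant on the sets with $|U\cap I_k|=m_k$ for all $k$, and zero otherwise. Thus the sets $M\cap I_k$ are independent. Each is distributed as the success set of independent Bernoulli variables with odds $w_i$, conditioned to have $m_k$ successes. This gives (3).

We use the following theorem of Efron (1965): the law of a vector of independent Bernoulli variables, given that its sum is $r$, is stochastically increasing in $r$. Equivalently, the success sets for sums $r-1$ and $r$ can be coupled so that the first is contained in the second.

For $j$ in an active bin, put
$$G_j=\omega_j+\sum_{i\ne j}A_i\omega_i\mathbf 1\{S_i\ge S_j\}.$$
Apply the coupling to the other units of this bin. The observed units other than $j$ given $A_j=0$ are then those given $A_j=1$, plus exactly one more. The corresponding values of $G_j$ satisfy
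$$G_j^{(1)}\le G_j^{(0)}\le G_j^{(1)}+\omega_{\max},\qquad \omega_{\max}=\max_i\omega_i. \tag{6}$$
The coupling also shows that the $A_i$ are pairwise nonpositively correlated.

Let $a=\alpha m-D_0$. If $a<0$, all sets equal $\mathcal Y$ and all three claims are immediate. Assume $a\ge0$.

**(a)** A test unit $j$ in an active bin is missed exactly when $G_j\le a$. By (6) and $\mathbb P\{A_j=0\}=\omega_j\mathbb P\{A_j=1\}$,
$$\mathbb E\big[A_j\omega_j\mathbf 1\{G_j\le a-\omega_{\max}\}\big]\le\mathbb P\{A_j=0,\,G_j\le a\}\le\mathbb E\big[A_j\omega_j\mathbf 1\{G_j\le a\}\big]. \tag{7}$$
When $A_j=1$, $G_j$ is the total weight of the observed units with score at least $S_j$. Considering the lowest-scoring observed $j$ with $G_j\le a$ shows that
$$\sum_jA_j\omega_j\mathbf 1\{G_j\le a\}\le a,$$
as in Harrison (2012). Summing (7) gives $\mathbb ER\le D_0+a=\alpha m$.

**(b)** Let $\Omega=\sum_iA_i\omega_i$. With distinct scores, the values $G_j$ of the observed units are partial sums with steps at most $\omega_{\max}$. Hence
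$$\sum_jA_j\omega_j\mathbf 1\{G_j\le a-\omega_{\max}\}\ge\min\{\Omega,\,a-2\omega_{\max}\}\ge a-2\omega_{\max}-(a-\Omega)_+.$$
We have $\mathbb E\Omega=m-D_0=a+(1-\alpha)m$. By nonpositive correlation, $\operatorname{Var}\Omega\le\sum_i\omega_i^2\,\mathbb EA_i\le\omega_{\max}m$. The inequality $(x-c)_+\le x^2/(4c)$ for $c>0$ then yields $\mathbb E(a-\Omega)_+\le\omega_{\max}/(4(1-\alpha))$. By (7),
$$\mathbb ER\ge\alpha m-D_0-\Big(2+\frac1{4(1-\alpha)}\Big)\omega_{\max}.$$
Each $(m_k-1)$-subset of $I_k\setminus\{i\}$ can be extended by $n_k$ elements, so in (3) we have $m_ke_{m_k}\ge n_k\,e_{m_k-1}\min_{l\in I_k}w_l$. Therefore $\omega_i\le(1+\varepsilon)m_k/n_k$, which proves (b).

**(c)** The ratio $e_r/e_{r-1}$ is homogeneous of degree one. It is also nondecreasing in each argument: its derivative has the sign of $e_{r-1}^2-e_re_{r-2}$ evaluated at the other arguments, which is nonnegative by Newton's inequalities. So if $c\hat w\le w\le c(1+\delta)\hat w$ on a bin, then $\omega_i\le(1+\delta)\hat\omega_i$ there.

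The right inequality in (7) still holds when $G_j$ is built from the $\hat\omega_i$. The argument for (a) then gives $\mathbb ER\le D_0+(1+\delta)a\le(1+\delta)\alpha m$. ∎

### A.3 Proof of Lemma 2

The function $\Psi$ decreases on $[7,\infty)$, and $\Psi(7)<1$. Under the density $7/y^2$ on $[7,\infty)$, the mean of $\log y$ is $1+\log7$. Since $x\mapsto(5+\sqrt x)^2$ is concave, Jensen's inequality gives
$$\int_0^\infty\Psi\le7+\frac{(5+\sqrt{1+\log7})^2+2}7<14.$$
All probabilities and $L^2$ norms below are conditional on $T$. The tie-breaking marks are included in $\tilde Z$.

**Step 1: a martingale.** Let $\xi_i=A_iW_i-(1-A_i)\mathbf 1\{\lambda_i\le L\}$. Since $(1-\pi_i)\lambda_i=\pi_i$ when $\lambda_i\le L$,
$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le(1+L)\pi_i.$$
Write $\xi(J)=\sum_{i\in J}\xi_i$. If $J$ is predictable, meaning that $\{i\in J\}\in\mathcal F_{i-1}$ for all $i$, orthogonality gives
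$$\mathbb E\,\xi(J)^2\le(1+L)\,\mathbb E|J\cap M|. \tag{8}$$
For every set $J$, we also have
$$\xi(J)+|J\cap M|-D\ \le\ \sum_{i\in J}A_iW_i\ \le\ \xi(J)+|J\cap M|. \tag{9}$$

**Step 2: anchors.** Let $r=\lceil\sqrt m\rceil$, so that $r\le m$ and $r\le\sqrt{2m}\le\sqrt V$. Call the first $r$ test units in the shuffle *anchors*, and let $\tau$ be the position of the last one. The shuffle is independent of the original data. Hence the ranks of the anchors among the test units form a uniform $r$-subset of $[m]$, independent of $T$.

Label the anchors $v_1\succ\dots\succ v_r$, and define
$$J_0=\emptyset,\qquad J_k=\{i>\tau:i\succ v_k\}\ \ (1\le k\le r),\qquad J_{r+1}=\{i>\tau\}.$$
These sets are nested and predictable, and $[\tau]$ is predictable too. Each of the $r+1$ gaps determined by the anchors contains $(m-r)/(r+1)$ test units on average. By (8),
$$\mathbb E\big(\xi(J_k)-\xi(J_{k'})\big)^2\le\frac{V|k-k'|}{r+1},\qquad\|\xi(J_k)\|_2\le\sqrt V,\qquad\|\xi([\tau])\|_2\le\sqrt V. \tag{10}$$

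**Step 3: bracketing.** Let $K$ be the number of anchors among $u_1,\dots,u_\ell$. Let $g^-$ be the length of the initial run of non-anchors in $u_\ell,u_{\ell-1},\dots,u_1$. Let $g^+$ be the same quantity for $u_{\ell+1},\dots,u_m$. Then
$$J_K\subset\{i:i\succ u_\ell\}\subset[\tau]\cup J_{K+1},$$
$$|J_K\cap M|=\ell-K-g^-,\qquad|J_{K+1}\cap M|=\ell-K+g^+.$$
By (9),
$$\ell-D-\widehat R_\ell\le r+g^-+|\xi(J_K)|,\qquad \widehat R_\ell-\ell\le r+g^++|\xi(J_{K+1})|+|\xi([\tau])|. \tag{11}$$
Any $x$ given ranks contain no anchor with probability at most $(1-r/m)^x$. So $g^\pm$ is stochastically smaller than an exponential variable with mean $m/r$, and $\|g^\pm\|_2\le\sqrt2\,m/r\le\sqrt V$.

**Step 4: the random index.** For $z>0$, let $\mathcal W=\{0\le k\le r:|k-r\ell/m|\le z\sqrt r\}$. The variable $K$ is hypergeometric, so the inequality of Hoeffding (1963) for sampling without replacement gives $\mathbb P\{K\notin\mathcal W\}\le2e^{-2z^2}$.

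Let $k_0$ be an integer nearest to $r\ell/m$. Then
$$\sum_{k\in\mathcal W}|k-k_0|\le(z\sqrt r+\tfrac12)(z\sqrt r+\tfrac32)\le(z\sqrt r+1)^2\le(z^2+1)(r+1).$$
Bound the largest squared increment from $k_0$ by the sum of the squared increments. By (10),
$$\Big\|\max_{k\in\mathcal W}|\xi(J_k)|\Big\|_2\le\sqrt V+\sqrt{(z^2+1)V}\le(2+z)\sqrt V.$$
The same bound holds for $\xi(J_{k+1})$, centering at $k_0+1$.

On $\{K\in\mathcal W\}$, each right side in (11) is thus bounded by a variable of $L^2$ norm at most $(5+z)\sqrt V$. By Markov's inequality, each probability in the lemma is at most $(5+z)^2/y^2+2e^{-2z^2}$. For $y\ge7$, take $z=\sqrt{\log y}$. ∎

### A.4 Proof of Theorem 2

Let $a=\alpha m-\gamma$. If $a<0$, then $\hat q=\infty$ and $R=0$, so assume $a\ge0$. Whenever $\hat q<\infty$, the inequality defining $\hat q$ holds at $q=\hat q$, because its left side is a right-continuous step function.

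**(a)** If $R\ge\ell$, then $S_{u_\ell}>\hat q$. Every $i\succ u_\ell$ then has $S_i>\hat q$, so $D+\widehat R_\ell\le a$. By Lemma 2,
$$\mathbb P\{R\ge\ell\mid T\}\le\Psi\big((\ell-a)/\sqrt V\big). \tag{12}$$
Summing over $\ell\ge1$ and using the monotonicity of $\Psi$,
$$\mathbb E[R\mid T]\le\int_0^\infty\Psi\big((x-a)/\sqrt V\big)\,dx\le a+14\sqrt V=\alpha m.$$

**(b)** Put $h(\theta)=\theta-(1+L)\theta^2/2$. For $\theta\ge0$ and $0\le\lambda\le L$,
$$e^{h(\theta)}-1=\int_0^\theta\{1-(1+L)x\}e^{h(x)}dx\le\int_0^\theta e^{-Lx}dx\le\int_0^\theta e^{-\lambda x}dx.$$
Thus $\lambda(e^{h(\theta)}-1)\le1-e^{-\theta\lambda}$. When $\lambda_i\le L$, this rearranges to $\pi_ie^{h(\theta)}+(1-\pi_i)e^{-\theta\lambda_i}\le1$. For any $\mathcal F_0$-measurable set $J$, successive conditioning therefore gives $\mathbb E[E_J\mid\mathcal F_0]\le1$, where
$$E_J=\exp\Big(h(\theta)\,\#\{i\in J\cap M:\lambda_i\le L\}-\theta\sum_{i\in J}A_iW_i\Big).$$

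Take $\theta=\gamma/(\alpha V)$. Since $\gamma\le\alpha m$, we have $0\le h(\theta)\le\theta$. If $R>\alpha m$, the set $J=\{i:S_i>\hat q\}$ satisfies
$$\log E_J\ge h(\theta)(\alpha m-D)-\theta(\alpha m-\gamma-D)\ge\theta\gamma-\tfrac12\theta^2\alpha V=\log(N/\eta).$$
There are at most $N$ nonempty sets of the form $\{i:S_i>q\}$, and this collection is $\mathcal F_0$-measurable. Markov's inequality and a union bound give $\mathbb P\{R>\alpha m\mid\mathcal F_0\}\le\eta$. ∎

### A.5 Proof of Theorem 3

Condition on $T=t$, and again put $a=\alpha m-\gamma$. If $a<0$, the loss is at most $\alpha\le\gamma/m$. Assume $a\ge0$.

**Step 1: reduction to $D$.** Inequality (12) holds for every $\gamma$, and gives
$$\mathbb E(R-a)_+\le1+\sum_{\ell\ge a+1}\mathbb P\{R\ge\ell\}\le1+14\sqrt V.$$
Next let $1\le\ell\le a$. If $R<\ell$, then $S_{u_\ell}\le\hat q$, so the inequality defining $\hat q$ fails just below $S_{u_\ell}$. As the scores are distinct, $D+\widehat R_\ell>a$. Hence either $D>(a-\ell)/2$ or $\widehat R_\ell-\ell\ge(a-\ell)/2$. The first alternative holds for at most $2D$ integers $\ell\le a$. By Lemma 2,
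$$\mathbb E(a-R)_+\le1+\sum_{1\le\ell\le a}\mathbb P\{R<\ell\}\le2+2\,\mathbb ED+28\sqrt V.$$
Since $m\,\mathrm{Loss}=|R-\lfloor\alpha m\rfloor|\le|R-a|+\gamma+1$, we obtain
$$m\,\mathbb E[\mathrm{Loss}]\le\gamma+4+42\sqrt V+2\,\mathbb ED. \tag{13}$$

**Step 2: an information bound.** Let $\mathbb P_0$ make the pairs $(\tilde Z_i,A_i)$ i.i.d., with $\mathbb P_0\{A_i=0\}=m/N$, and with $\tilde Z_i$ drawn from $Q$ if $A_i=0$ and from $P$ otherwise. Before conditioning on $T$, the law of $(\tilde Z,A)$ is $\mathbb P_0$ conditioned on $|M|=m$. By the binomial bound in Cover and Thomas (2006, Lemma 17.5.1), this event has probability at least $(8mn/N)^{-1/2}\ge(8\nu)^{-1/2}$.

The law of $(\tilde Z,A)$ given $T=t$ therefore has density at most $\sqrt{8\nu}/\mathbb P\{T=t\}$ with respect to $\mathbb P_0$. Its relative entropy is at most
$$b_t:=\log(1/\mathbb P\{T=t\})+\tfrac12\log(8\nu).$$
Under $\mathbb P_0$, the $A_i$ are independent given $\tilde Z$. The probability $\pi_i^0$ of $A_i=0$ has odds $\lambda_i^0=(m/n)(dQ/dP)(\tilde X_i)\le\Gamma m/n$. Apply the chain rule in the order $\tilde Z,A_1,\dots,A_N$, and drop the nonnegative term for $\tilde Z$. With $\mathrm{kl}$ the Bernoulli relative entropy, this gives
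$$\mathbb E\sum_i\mathrm{kl}(\pi_i,\pi_i^0)\le b_t.$$

**Step 3: the cost of one extreme unit.** Our choice of $L$ gives $L/(2\lambda_i^0)\ge e+n/m$ and $L\ge2$. If $\lambda_i>L$, then
$$\mathrm{kl}(\pi_i,\pi_i^0)=\int_{\lambda_i^0}^{\lambda_i}\frac{\log(x/\lambda_i^0)}{(1+x)^2}dx\ge\log(e+n/m)\int_{L/2}^L\frac{dx}{(1+x)^2}\ge\frac{\log(e+n/m)}{2(1+L)}.$$
Hence $\mathbb ED\le2(1+L)b_t/\log(e+n/m)$.

Finally, $(1+L)/m\le9\Gamma/\nu$. So $\sqrt V/m\le3\sqrt{\Gamma/\nu}$ and $\mathbb ED/m\le18\Gamma b_t/b^\star$. Substitute these in (13), using $\Gamma\ge1$ and $\log(8\nu)/b^\star=O(\nu^{-1/2})$. This proves the first claim, and averaging over $t$ gives (5). ∎

### A.6 Proof of Theorem 4

Below, $c$ denotes positive constants depending only on $\alpha$, and $\nu_0$ is taken large enough. Write $|\cdot|$ for Lebesgue measure.

Suppose $X$ is uniform and $Y$ is independent of $X$, with density $f$ and distribution function $F$. Let $q_j$ be the $(m-\lfloor\alpha m\rfloor)$-th smallest of the test outcomes other than $Y_{n+j}$. Then $Y_{n+j}>q^\circ$ exactly when $Y_{n+j}>q_j$, and $q_j$, $Y_{n+j}$ and $\widehat C_j$ are independent.

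By the binomial central limit theorem, $\mathbb P\{q_j\le u\}\ge c$ if $F(u)=1-\alpha$, and $\mathbb P\{q_j\ge u\}\ge c$ if $F(u)\le1-\alpha+m^{-1/2}$. In these two cases, respectively,
$$\mathbb E[\mathrm{Loss}]\ge\frac cm\sum_j\mathbb E\int_{\widehat C_j\cap(u,1]}f,\qquad\mathbb E[\mathrm{Loss}]\ge\frac cm\sum_j\mathbb E\int_{[0,u]\setminus\widehat C_j}f. \tag{14}$$
Let $\mathbb E_0$ refer to $f_0\equiv1$. Put $\chi_j=|\widehat C_j\cap(1-\alpha,1]|$ and $\bar\chi=m^{-1}\sum_j\chi_j$. Then (14) gives $\mathbb E_0[\mathrm{Loss}]\ge c\,\mathbb E_0\bar\chi$.

**Step 1: the term $\nu^{-1/2}$.** Let $f_1(y)=1+\beta(2y-1)$, where $\beta=2/(\alpha(1-\alpha)\sqrt n)\le1/2$. At $u_1=1-\alpha+\nu^{-1/2}$,
$$F_1(u_1)=u_1-\beta u_1(1-u_1)\le u_1-n^{-1/2}\le1-\alpha+m^{-1/2}.$$
Let $\phi=m^{-1}\sum_j|\widehat C_j\cap(1-\alpha,u_1]|$, which lies in $[0,\nu^{-1/2}]$. By (14),
$$\mathbb E_0[\mathrm{Loss}]+\mathbb E_1[\mathrm{Loss}]\ge c\big\{\mathbb E_0\phi+\mathbb E_1(\nu^{-1/2}-\phi)\big\}.$$
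The laws $\mu_0,\mu_1$ of the observed data satisfy $\mathrm{KL}(\mu_1\|\mu_0)\le n\beta^2/3$, which depends only on $\alpha$. Also $\int\min(d\mu_0,d\mu_1)\ge\frac12e^{-\mathrm{KL}(\mu_1\|\mu_0)}$ (Tsybakov, 2009, Lemma 2.6). So the last display is at least $c\nu^{-1/2}$, for any procedure.

**Step 2: part (a).** Divide $[0,1]$ into $n$ equal cells, and let $k_0=\min\{n,\lfloor bn/(2b^\star)\rfloor\}$. Call one of the first $k_0$ cells *flagged* if it contains a test feature and no calibration feature. Let $T$ be the set of flagged cells.

A cell is flagged with probability at most $m/n$. The entropy of its flag is thus at most $(m/n)\log(en/m)$ if $m\le n/2$, and at most $\log2$ otherwise. In either case it is at most $2b^\star/n$, so $H(T)\le b$. The fraction $\rho$ of test units in flagged cells satisfies
$$\mathbb E_0\rho=\frac{k_0}n\Big(1-\frac1n\Big)^n\ge\frac{k_0}{4n}.$$

Fix a value $t$. Modify the law of $Y\mid X$ to be uniform on $(1-\alpha,1]$ in the cells of $t$. This changes neither $\mathbb P\{T=t\}$ nor the law of the observed data given $T=t$, since those cells hold no calibration unit.

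Under the modified law, given the observed data, test unit $j$ is covered with probability $\chi_j/\alpha$ if its cell is flagged. Otherwise it is covered with probability at most $1-\alpha+\chi_j$. Validity therefore requires
$$1-\alpha\le(1-\alpha)\big(1-\mathbb E_0[\rho\mid T=t]\big)+\mathbb E_0[\bar\chi\mid T=t]/\alpha.$$
Averaging over $t$ gives $\mathbb E_0\bar\chi\ge\alpha(1-\alpha)\mathbb E_0\rho$, so $\mathbb E_0[\mathrm{Loss}]\ge ck_0/n$. Since $k_0/n\ge\min\{1,b/(2b^\star)\}-1/n$, combining this with Step 1 proves (a).

**Step 3: part (b).** Now use $nm$ equal cells, and let $k_0=\min\{nm,\lfloor bn/\log(enm)\rfloor\}$. Let $T_j$ be the cell index of $X_{n+j}$ if this index is at most $k_0$, and zero otherwise. Set $T=(T_1,\dots,T_m)$. Call the cells named by $T$ flagged, and define $\rho$ as before. Then $\rho$ is a function of $T$, with $\mathbb E_0\rho=k_0/(nm)$, and
$$H(T)\le m\,(\mathbb E_0\rho)\log(enm)\le b.$$

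Fix a value $t$. Modify $Y\mid X$ on the flagged cells as in Step 2. In addition, multiply the density of $X$ on these cells by $\zeta>0$, and renormalize. The event $T=t$ keeps positive probability, and the law of the test features given $T=t$ is unchanged.

As $\zeta\to0$, the calibration law converges in total variation to the original law conditioned on avoiding the flagged cells. These cells have total length at most $1/n$. So the limit has density at most $(1-1/n)^{-n}\le4$ with respect to the original law.

The coverage calculation of Step 2, followed by $\zeta\to0$, gives $4\,\mathbb E_0[\bar\chi\mid T=t]\ge\alpha(1-\alpha)\rho$. Hence
$$\mathbb E_0[\mathrm{Loss}]\ge c\,\frac{k_0}{nm}\ge c\Big(\min\Big\{1,\frac b{m\log(enm)}\Big\}-\frac1{nm}\Big).$$
Combining this with Step 1 proves (b). ∎
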